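# The Price of Incomplete Records: Sharp Logarithmic Rates for Imputation with Identifiable Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable generative models promise correct imputation from infinitely many records, even if no record is complete. We ask how many records are needed. We consider nonparametric variational autoencoders with known Gaussian noise, a decoder of Hölder smoothness $\beta\ge1$, and pattern probabilities that depend on the latent variable with smoothness $\gamma$. Suppose that every $s$ features are sometimes observed together, but some $s+1$ are not. For conditionally Gaussian priors with variances bounded above and below, we prove that every imputation method has worst-case total variation error at least of order
$$(\log n)^{-(\beta+\min\{s\beta,\gamma\})/2}.$$
This holds even for data missing completely at random ($\gamma=\infty$), and even if each record lacks only one feature. For finite $\gamma$, a lower bound of order $(\log n)^{-(\beta+\gamma)/2}$ remains when complete records are available. We prove matching upper bounds in two settings. The first has a known Gaussian location prior indexed by an auxiliary variable. The second needs no auxiliary variable, but assumes data missing completely at random, $\beta>1$, a quantitative injectivity condition, and $s$ larger than the latent dimension.

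## 1 Introduction

A generative model for imputation must learn how features vary together from records that show only some of them. Ma and Zhang [1] approach this problem through identifiability. Their model, GINA, combines an identifiable variational autoencoder (VAE) [2] with a model of the missingness mechanism, so that data may be missing not at random (MNAR). A distinctive feature of their analysis is that it does not ask for complete records. It asks for patterns that cover the features, and for a decoder that is injective on every large enough set of features (Assumptions A3 and A5 in [1]). Their guarantees concern infinite samples.

It is natural to hope for a finite-sample version with a polynomial rate. The target of imputation is the law of the *noisy* features. This law is very smooth, and it can be learned at nearly the parametric rate from complete data [3]. However, joining the laws of different patterns uses the fact that the *noiseless* features lie on a manifold, and the noise hides the fine structure of that manifold.

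We show that this obstruction cannot be avoided, and we determine its size. Our contributions are as follows.

- We prove a logarithmic lower bound for every imputation method, for conditionally Gaussian priors with variances bounded above and below (Section 3). It holds for any auxiliary variable, and for decoders with the strongest form of the injectivity in [1]. The only case it leaves out is data missing completely at random (MCAR) with complete records.
- We prove a matching upper bound for every covering family of patterns, when the prior is a known Gaussian location family and missingness depends only on the latent variable (Section 4.1).
- For MCAR data, we attain the same rate without an auxiliary variable (Section 4.2). Here the decoder must be quantitatively injective and smoother than Lipschitz, and the number of jointly observed features must exceed the latent dimension. The estimator knows neither the latent dimension, the smoothness, nor the prior.

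## 2 Backgrounds

### 2.1 Problem setting

**Basic notation.** There are $D$ features and $H<D$ latent variables. We write $x_S$ for the coordinates of $x$ in $S\subset[D]$. A *design* $\mathcal S$ is a family of at least two subsets of $[D]$ whose union is $[D]$. Its *strength* $s\ge1$ is the largest integer such that every set of $s$ features lies in a member of $\mathcal S$. Thus $s=D$ exactly when complete records occur.

**Data setting.** Let $U$ be an auxiliary variable, possibly constant, and let $Z\in\mathbb R^H$ be latent. The features $X$ and the observed pattern $O\in\mathcal S$ satisfy
$$X=f(Z)+\sigma\varepsilon,\qquad \Pr(O=S\mid U,Z,\varepsilon)=\pi_S(Z).$$
Here $\varepsilon\sim N(0,I_D)$ is independent of $(U,Z)$, and $\sigma>0$ is known. We observe $n$ independent copies of $(U,O,X_O)$. We write $P$ for the law of $(U,O,X)$ and $P^o$ for the law of $(U,O,X_O)$.

The missingness indicators may be dependent given $Z$. In the language of [1], this amounts to a further latent variable that drives only the mask.

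**Prior P1.** The law of $U$ is known, and $Z\mid U=u\sim N(m(u),\operatorname{diag}v(u))$. The functions $m,v$ are known, and $0<v_-\le v_j(u)\le v_+<\infty$.

**Prior P2.** $U\sim N(0,I_H)$ and $Z\mid U\sim N(U,I_H)$. This is a case of P1 that satisfies the conditions on the prior in [2].

For $t>0$, put $\ell=\lceil t\rceil-1$ and
$$[F]_t=\sum_{j=1}^{\ell}\sup_z\|\nabla^jF(z)\|+\sup_{z\ne z'}\frac{\|\nabla^\ell F(z)-\nabla^\ell F(z')\|}{|z-z'|^{t-\ell}}.$$
Fix $\beta\ge1$, $\gamma\in(0,\infty]$ and a constant $K$.

**Assumption B1 (smooth decoder).** $|f(0)|\le K$ and $[f]_\beta\le K$.

**Assumption B2 (injectivity on subsets).** $|f_B(z)-f_B(z')|\ge|z-z'|/K$ for all $z,z'$ and all $B\subset[D]$ with $|B|=H$.

**Assumption B3 (mechanism).** For each $S\in\mathcal S$, $\pi_S\ge1/K$ and $[\pi_S]_\gamma\le K$. The value $\gamma=\infty$ means that each $\pi_S$ is constant, which is MCAR.

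Assumption B2 is a quantitative form of A5 in [1], with the smallest possible subset size $D_0=H$. We take $K>2^D$ large enough that some matrix $A\in\mathbb R^{D\times H}$ satisfies $\|A\|\le K/2$ and $|A_Bz|\ge2|z|/K$ for all $B$ and $z$. A Vandermonde matrix does so for large $K$.

Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $D,H,\sigma,\beta,\gamma,K$ and the prior.

### 2.2 Measuring imputation error

An imputation rule is a Markov kernel $Q(\cdot\mid U,O,X_O)$ for the missing entries. Its loss is
$$\mathcal L(Q,P)=\mathbb E_P\,\mathrm{TV}\big(Q(\cdot\mid U,O,X_O),\,P(X_{O^c}\in\cdot\mid U,O,X_O)\big)=\mathrm{TV}(P^o\otimes Q,P).$$
The *minimax risk* of a class of models is $\inf_{\hat Q}\sup_P\mathbb E\,\mathcal L(\hat Q,P)$, where $\hat Q$ is computed from the $n$ records. Our rates have the exponent
$$\kappa=\begin{cases}\beta+\min\{s\beta,\gamma\},&s<D,\\ \beta+\gamma,&s=D.\end{cases}$$
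It is finite unless the data are MCAR and complete records occur.

## 3 Establishing a lower bound for imputation

**Theorem 1 (Lower bound).** *Fix a prior satisfying P1 and a design with $\kappa<\infty$. For all large $n$, the minimax risk over models satisfying B1, B2 and B3 is at least $c(\log n)^{-\kappa/2}$. The same bound holds for estimating the law of $(U,X)$ in total variation.*

*If $\mathcal S$ contains all subsets of $[D]$, the bound still holds when the missingness indicators are required to be independent given $Z$.*

The proof is in Appendix A. The last statement covers the Bernoulli product mechanism of GINA. The theorem also applies to any larger class, including classes in which missingness depends on $X$.

**Idea of the construction.** We use decoders $f(z)=Az+\eta\,\Gamma(Mz_1)$, where $\Gamma$ is a closed curve and $\eta\asymp M^{-\beta}$. Once $M$ is a large multiple of $\sqrt{\log n}$, the sample cannot distinguish the phase $Mz_1$ from an independent uniform angle. The oscillation then acts as extra noise, whose law we may design. A parity constraint on $s+1$ features is invisible in every pattern, but changes the joint law by order $\eta^{s+1}$. Alternatively, the mechanism can oscillate in step with the decoder, with amplitude $M^{-\gamma}$. This changes the joint law by order $\eta M^{-\gamma}$.

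The construction also fits into small networks.

**Corollary 1 (Shallow decoders).** *Assume P1 with bounded $m$, MCAR data and $s<D$. Consider ReLU decoders with one hidden layer of at most $W$ units that satisfy B1 with $\beta=1$ and B2. For large $W$ and $n\le e^{cW}$, the minimax risk is at least $cW^{-(s+1)/2}$.*

## 4 Attaining the lower bound

We use minimum distance estimation [4]. First estimate $P^o$ by a histogram. Then choose a model whose observed law is nearly closest to it, and impute from that model. The fitted observed law converges at a polynomial rate. The main question is therefore how stably $P^o$ determines $P$.

### 4.1 MNAR data with an auxiliary variable

**Proposition 1 (Stability under MNAR).** *Assume P2 and $\kappa<\infty$. If two models satisfy B1 and B3, and $\mathrm{TV}(P^o,P'^o)\le\delta\le1/2$, then*
$$\mathrm{TV}(P,P')\le C(\log(1/\delta))^{-\kappa/2}.$$

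In particular, $P$ is identifiable in this class. The proof is in Appendix C.

**Theorem 2 (Minimax rate under MNAR).** *Assume P2 and $\kappa<\infty$. The minimax risk over models satisfying B1 and B3 is of exact order $(\log n)^{-\kappa/2}$. Imposing B2 does not change this order.*

**Remark: which records help.** For $s<D$, raising the strength by one gains a factor $(\log n)^{-\beta/2}$ until $s\beta$ reaches $\gamma$. If $\gamma\le\beta$, every design has the same rate. In that case complete records do not improve the order of the risk at all.

### 4.2 MCAR data without an auxiliary variable

Without $U$, patterns can be aligned only through the geometry of the decoder. This is enough when $s>H$. Let $\Phi$ denote the $N(0,\sigma^2I)$ density in the appropriate dimension, and let $\mu_S$ be the marginal of a measure $\mu$ on the coordinates $S$.

**Proposition 2 (Stability from smoothed marginals).** *Let $\beta>1$ and $H<s<D$, and let $f$ satisfy B1 and B2. Let $\mu$ be a probability measure on $f(\mathbb R^H)$, and let $\mu'$ be any probability measure on $\mathbb R^D$. If $\|(\mu_S-\mu'_S)*\Phi\|_1\le\delta\le1/2$ for all $|S|=s$, then*
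$$\|(\mu-\mu')*\Phi\|_1\le C(\log(1/\delta))^{-\beta(s+1)/2}.$$

Nothing is assumed about $\mu'$, so the fitted model need not be an identifiable VAE. The proof, in Appendix D, approximates a test function near the manifold by sums of functions of $s$ features, with an error of order $s+1$ in the distance to a smoothed manifold. This works even when $f$ has far fewer than $s+1$ derivatives.

**Theorem 3 (Minimax rate under MCAR).** *Let $U$ be constant, $\beta>1$ and $H<s<D$. Consider models satisfying B1, B2 and B3 with $\gamma=\infty$, with an unknown latent law such that $\mathbb E|Z|\le K$. The minimax risk is of exact order $(\log n)^{-\beta(s+1)/2}$. It is attained by an estimator that does not depend on $H$, $\beta$ or $K$.*

Theorems 2 and 3 are proved in Appendix E.

**Remark: the last feature.** In both settings, MCAR data with complete records give risk $O(n^{-c})$ (Appendix E). Suppose instead that each record lacks exactly one feature, and that any feature may be the missing one. Then $s=D-1$, and Theorem 1 gives risk at least $c(\log n)^{-\beta D/2}$.

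## 5 Related works

**Identifiability with missing data.** Deep MNAR models were proposed in [5]. Ma and Zhang [1] studied their identifiability using [2], and contrasted their assumptions with the complete-case positivity of [6]. Xie, Xue and Wang [7] recently obtained identification without auxiliary variables, under conditional no self-censoring and complete-case positivity. Tachella, Chen and Davies [8] give dimension conditions for identifying a signal set from incomplete measurements. These works do not give minimax rates for imputation, and our proofs do not use their identification results.

**Logarithmic rates.** Such rates are classical when the target lies behind Gaussian noise. Examples are a mixing density [9], an errors-in-variables regression function [10], a manifold [11], and a monotone function seen through unpaired data [12]. The closest to Theorem 2 is Fan and Truong [10], whose rate for a regression function of smoothness $\beta$ is $(\log n)^{-\beta/2}$. Our target is the noisy law itself, which has no such barrier with complete data [3], and our exponent depends on the design and the mechanism. Logarithmic rates also occur for Gaussian means under contaminated missingness mechanisms [13]; see also [14]. Our lower bound already holds for a known MCAR mechanism when $s<D$. We know of no earlier determination of the rates in Theorems 2 and 3.

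**Techniques.** Hiding oscillations under Gaussian smoothing is standard in deconvolution, and also underlies continuous learning with errors [15]. The parity distribution is the usual example of limited independence. The product $L^{-\beta}L^{-\gamma}$ in Appendix C is a second-order bias of the kind studied in [16]. Lemma 3 is a known property of star configurations [17], whose short proof we include. The iteration in Lemma 5 follows the idea of analytic smoothing [18].

## 6 Conclusion

For the smoothness classes studied here, identifiability does not lead to a polynomial rate of imputation unless the data are MCAR and contain complete records. In the two settings of Section 4, the number of records needed for error $\epsilon$ is $\exp(\Theta(\epsilon^{-2/\kappa}))$.

Our results are worst-case statements with fixed dimension and noise level, and we make no claim about computational efficiency. The MNAR upper bound requires the known prior P2 and a mechanism that depends only on $Z$. Matching upper bounds for unknown priors under MNAR remain open.

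## Appendix A. Proof of Theorem 1 and Corollary 1

### A.1 Averaging a fast phase

Let $\Gamma:\mathbb R\to[-1,1]^D$ and $\varpi_S:\mathbb R\to[0,1]$ be continuous and $2\pi$-periodic, with $\sum_S\varpi_S=1$. Let $P$ be the law of the model
$$f(z)=Az+\eta\Gamma(Mz_1),\qquad \pi_S(z)=\varpi_S(Mz_1).\tag{1}$$
Let $\bar P$ be the law obtained by replacing $MZ_1$ in both places by an independent uniform angle $\Theta$.

**Lemma 1.** *Under P1, $\mathrm{TV}(P,\bar P)\le Ce^{-cM^2}$ for $M\ge1$, uniformly in $\eta,\Gamma,\varpi$.*

**Proof.** Fix $u,S,x$ and define
$$G(z_1,\theta)=\int p(z\mid u)\,\varpi_S(\theta)\,\Phi(x-Az-\eta\Gamma(\theta))\,dz_2\cdots dz_H.$$
For fixed $\theta$, the integrand is a multiple of a Gaussian density in $z$, with precision matrix $\operatorname{diag}v(u)^{-1}+A^\top A/\sigma^2$. Hence $G(\cdot,\theta)$ is a nonnegative number $w(\theta)$ times a Gaussian density whose variance is at least $\tau^2=(v_-^{-1}+\|A\|^2/\sigma^2)^{-1}$.

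The density of $\bar P$ at $(S,x)$ given $u$ is $\frac1{2\pi}\int_0^{2\pi}w(\theta)\,d\theta$. The density of $P$ is
$$\int G(z_1,Mz_1)\,dz_1=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi}{M}\sum_{j\in\mathbb Z}G\Big(\frac{\theta+2\pi j}{M},\theta\Big)\,d\theta.$$
By Poisson summation, the last integrand differs from $w(\theta)$ by at most $w(\theta)\sum_{j\neq0}e^{-j^2M^2\tau^2/2}$. Integrating over $\theta$, $x$ and $u$, and summing over $S$, proves the claim. ∎

Under $\bar P$, we have $X=AZ+\sigma\varepsilon+\eta\Gamma(\Theta)$, and $(O,\Gamma(\Theta))$ is independent of $(U,Z,\varepsilon)$. This has two consequences.

First, $\bar P^o$ depends on $\Gamma,\varpi$ only through the law of $(O,\Gamma_O(\Theta))$.

Second, for $\xi\in\{0,1\}^D$,
$$\mathbb E_{\bar P}\,e^{i\xi\cdot(X-Am(U))}=a_\xi\,\mathbb E\,e^{i\eta\xi\cdot\Gamma(\Theta)},\tag{2}$$
where $a_\xi=\mathbb E\exp\{-\frac12\xi^\top(A\operatorname{diag}v(U)A^\top+\sigma^2I)\xi\}\ge c$ does not depend on $\Gamma,\varpi$.

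### A.2 Two pairs of models

Put $\eta=c_0M^{-\beta}$. If the derivatives of $\Gamma$ are bounded by fixed constants, then $[\eta\Gamma(M\,\cdot)]_\beta\le Cc_0$. The Lipschitz constant of this perturbation is also at most $Cc_0$, since $\beta\ge1$. For small $c_0$, the decoder (1) therefore satisfies B1 and B2.

**Case 1: $s<D$.** Choose a set $J$ of $s+1$ features that lies in no pattern. Set $\varpi_S=1/|\mathcal S|$ and $\Gamma_d=0$ for $d\notin J$.

Take a smooth closed curve in $[-1,1]^J$ of duration $\pi$ that visits every vertex and is stationary for a while at each. Construct $\Gamma^0$ by inserting equal pauses, of total duration $\pi$, at the vertices whose coordinates have product $+1$. Construct $\Gamma^1$ in the same way, using the vertices with product $-1$.

Both curves are smooth. The law of $\Gamma^b_J(\Theta)$ is $\frac12\nu+\frac12\nu_b$, where $\nu$ is common to both. The measure $\nu_b$ has density $1+(-1)^b\prod_{d\in J}y_d$ with respect to the uniform law on $y\in\{-1,1\}^J$.

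The measures $\nu_0,\nu_1$ agree on every proper subset of $J$, so $\bar P_0^o=\bar P_1^o$. For $\xi=1_J$,
$$\mathbb E\,e^{i\eta\xi\cdot\Gamma^0(\Theta)}-\mathbb E\,e^{i\eta\xi\cdot\Gamma^1(\Theta)}=(i\sin\eta)^{s+1}.$$
By (2), the two averaged laws of $(U,X)$ are at distance at least $cM^{-\beta(s+1)}$.

**Case 2: $\gamma<\infty$.** Choose a feature $d$ that some pattern omits. Let $\omega\in(0,1)$ be the fraction of patterns that omit it. Only coordinate $d$ of $\Gamma$ will be nonzero.

In model 0, take $\Gamma_d^0=\cos$ and $\varpi_S^0=1/|\mathcal S|$. For model 1, put $\rho=c_0M^{-\gamma}$, let $T$ be the inverse of $t\mapsto t+\rho\omega\sin t$, and define
$$\Gamma^1_d=\cos T,\qquad \varpi^1_S=\frac{1+\rho\,1\{d\notin S\}\cos T}{|\mathcal S|\,(1+\rho\omega\cos T)}.$$
These functions are periodic, and $\sum_S\varpi_S^1=1$. Each fixed derivative of $\Gamma^1$ is bounded uniformly in $M$. Each fixed derivative of $\varpi_S^1-1/|\mathcal S|$, including order zero, is $O(\rho)$. Hence B1–B3 hold for small $c_0$.

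In the averaged model 1, the pair $(O,T(\Theta))$ has density
$$\frac{1+\rho\,1\{d\notin S\}\cos t}{2\pi|\mathcal S|},\qquad S\in\mathcal S,\ t\in[0,2\pi).$$
For $S\ni d$, this is the density of $(O,\Theta)$ in model 0. For $S\not\ni d$, we have $\Gamma_S=0$, and the mass of $S$ is still $1/|\mathcal S|$. Thus $\bar P_0^o=\bar P_1^o$. On the other hand,
$$\operatorname{Im}\big(\mathbb E\,e^{i\eta\Gamma_d^1(\Theta)}-\mathbb E\,e^{i\eta\Gamma_d^0(\Theta)}\big)=\frac{\rho\omega}{2\pi}\int_0^{2\pi}\cos t\,\sin(\eta\cos t)\,dt\ge c\rho\eta.$$
By (2), the averaged laws of $(U,X)$ are at distance at least $cM^{-\beta-\gamma}$.

If $\mathcal S$ contains all subsets, then $\varpi_S^b$ depends on $S$ only through $1\{d\in S\}$. The indicators are then independent given $Z$.

### A.3 From two models to the risk

Use the case that gives the exponent $\kappa$. By Lemma 1, for large $M$,
$$\delta:=\mathrm{TV}(P_0^o,P_1^o)\le Ce^{-cM^2},\qquad \Delta:=\mathrm{TV}(P_0,P_1)\ge cM^{-\kappa}.$$
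For every kernel $Q$, the triangle inequality gives $\mathcal L(Q,P_0)+\mathcal L(Q,P_1)\ge\Delta-\delta$. The laws of the two samples are at distance at most $n\delta$. Hence every estimator satisfies
$$\max_b\mathbb E_b\,\mathcal L(\hat Q,P_b)\ge\tfrac12(\Delta-\delta)(1-n\delta).\tag{3}$$
Taking $M=C\sqrt{\log n}$ proves the bound for imputation. The separation was obtained from the law of $(U,X)$, so the same argument applies to that law. This proves Theorem 1. ∎

For Corollary 1, use Case 1 with piecewise linear curves and $\beta=1$. Inside $\Gamma$, replace $z_1$ by its projection onto $[-M,M]$. This preserves B1 and B2, and changes the law by at most $\Pr(|Z_1|>M)\le Ce^{-cM^2}$. The perturbation now has $O(M^2)$ breakpoints, so the decoder needs $O(M^2)$ hidden units. Take $M=c\sqrt W$ in (3). ∎

## Appendix B. Analytic tools

Write $\Sigma(h)=\{w\in\mathbb C^p:|\operatorname{Im}w|<h\}$, with $p$ determined by the context. Fix a real, even Schwartz kernel $k$ whose Fourier transform is supported in the unit ball and equals one on the ball of radius $1/2$. Put $k_L(x)=L^pk(Lx)$. We use three standard facts.

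1. All moments of $k$ of positive order vanish. Taylor's theorem therefore gives $\|F-k_L*F\|_\infty\le C[F]_tL^{-t}$.
2. A bounded function with Fourier support in the ball of radius $L$ is entire, and $|F(w)|\le e^{L|\operatorname{Im}w|}\|F\|_{L^\infty(\mathbb R^p)}$. This is the growth bound for functions of exponential type [19, Chapter 6], applied along the direction of $\operatorname{Im}w$.
3. If $|\psi|\le1$ and $\Psi$ is a fixed nondegenerate centred Gaussian density, then $\psi*\Psi$ is entire. Each of its derivatives is bounded on each fixed strip, uniformly in $\psi$.

We apply $\tanh$ to vectors coordinatewise. It is bounded and holomorphic on $|\operatorname{Im}w|\le1$. For real $r$, $|\tanh r|$ is comparable to $\min\{|r|,1\}$.

**Lemma 2 (Deconvolving analytic tests).** *Fix $a,N>0$ and a nondegenerate centred Gaussian density $\Psi$ on $\mathbb R^p$. There is $C_1$ with the following property. Let $L\ge3$, and let $\mu,\mu'$ be measures of mass at most one with $\|(\mu-\mu')*\Psi\|_1\le e^{-C_1L^2}$. Then every bounded holomorphic $F$ on $\Sigma(a\log L/L)$ satisfies*
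$$\Big|\int F\,d(\mu-\mu')\Big|\le3L^{-N}\sup|F|.$$

**Proof.** Assume $\sup|F|\le1$ and put $q=\lceil\log L\rceil$. By Cauchy's estimates, $|\partial^\alpha F|\le q!\,(CL/\log L)^q\le(C'L)^q$ on $\mathbb R^p$ for $|\alpha|=q$.

Let $E_\Lambda G=G-k_\Lambda*G$. This operator commutes with derivatives, and $\|E_\Lambda G\|_\infty\le C\Lambda^{-1}\max_j\|\partial_jG\|_\infty$. Iterating gives $\|E_\Lambda^qF\|_\infty\le(CC'L/\Lambda)^q$. This is at most $L^{-N}$ when $\Lambda$ is a large enough constant times $L$.

The function $\tilde F=F-E_\Lambda^qF$ is bounded by $2$ and has Fourier support in the ball of radius $\Lambda$. Define $\chi$ by $\hat\chi(\xi)=\hat k(\xi/(4\Lambda))/\hat\Psi(\xi)$. Then $\tilde F=\Psi*\chi*\tilde F$, and $\|\chi\|_1\le C\|\hat\chi\|_{H^p}\le e^{CL^2}$, where $H^p$ is the Sobolev norm. Therefore
$$\Big|\int F\,d(\mu-\mu')\Big|\le2L^{-N}+2e^{CL^2}e^{-C_1L^2}.$$
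Choose $C_1$ large. ∎

In Appendices C and D, we fix a large $N$ and take $L=c\sqrt{\log(1/\delta)}$, with $c$ small enough for Lemma 2 to apply. We may assume that $L$ exceeds any fixed constant, since the conclusions are otherwise trivial. We put $\eta=L^{-\beta}$.

## Appendix C. Proof of Proposition 1

If $\gamma=\infty$, then $s<D$, and we may replace $\gamma$ by $s\beta$. This enlarges the class without changing $\kappa$. So assume $\gamma<\infty$. Put $q=s$ if $s<D$, and $q=\lceil\gamma/\beta\rceil$ if $s=D$. Then $\beta(q+1)\ge\kappa$, and the support of every multi-index $\alpha$ with $|\alpha|\le q$ lies in some pattern. Take $N\ge2q\beta+2\gamma$.

Under P2, the vector $2U-Z\sim N(0,2I)$ is independent of $(Z,O,\varepsilon)$. Thus $(2U,X)$ equals $(Z,f(Z))$ plus independent Gaussian noise, whose density we call $\Psi$. Below, expectations and $L^2$ norms refer to $Z\sim N(0,2I)$.

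Let $g=k_L*f$ and $h=\log L/(2L)$. Then $\|f-g\|_\infty\le C\eta$. By Fact 2, $\|\nabla g\|\le CL^{1/2}$ on $\Sigma(h)$, so $|\operatorname{Im}g|\le1/2$ there. Put
$$t=\tanh(f(Z)-g(Z)),\qquad t'=\tanh(f'(Z)-g(Z)).$$
Let $F$ be holomorphic with $|F|\le CL$ on $\Sigma(h)$. Let $\alpha$ be supported in $S\in\mathcal S$, with $|\alpha|\le2q$. Apply Lemma 2, with $N+1$ in place of $N$, to the test function $F(z)\tanh(x-g(z))^\alpha$. Use the laws of $(Z,f_S(Z))$ and $(Z,f'_S(Z))$, weighted by $\pi_S$ and $\pi_S'$ respectively. This gives
$$\big|\mathbb E\,F(Z)\,(t^\alpha\pi_S-t'^\alpha\pi'_S)\big|\le CL^{-N}.\tag{4}$$

**Step 1: the decoders are close.** For each feature $d$, choose $S\ni d$ and apply (4) with $F=1$ and $t^\alpha=t_d^{2q}$. Since $|t|\le C\eta$ and $\pi'_S\ge1/K$,
$$\mathbb E|t'|^{2q}\le C\eta^{2q}.\tag{5}$$

**Step 2: the mechanisms are close.** Put $e=\pi_S-\pi'_S$ and apply (4) with $F=k_L*e$ and $\alpha=0$. Fact 2 supplies the bound on $F$. By Fact 1,
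$$\|e\|_2^2=\mathbb E(e-F)e+\mathbb EFe\le CL^{-\gamma}\|e\|_2+CL^{-N}.$$
Hence $\|\pi_S-\pi'_S\|_2\le CL^{-\gamma}$.

**Step 3: expanding a test function.** Fix $T\in\mathcal S$ and $\varphi=\psi*\Psi$ with $|\psi|\le1$. It suffices to prove
$$\big|\mathbb E\,\varphi(Z,f(Z))\pi_T-\mathbb E\,\varphi(Z,f'(Z))\pi'_T\big|\le CL^{-\kappa}.$$
Taylor expansion in the variable $\tanh r$ gives, for all real $z$ and $r$,
$$\varphi(z,g(z)+r)=\sum_{|\alpha|\le q}c_\alpha(z)(\tanh r)^\alpha+O(|\tanh r|^{q+1}).$$
For $|r|>1$ this holds because all terms are bounded. Each $c_\alpha$ is a fixed linear combination of derivatives of $\varphi$ at $(z,g(z))$, so it is bounded and holomorphic on $\Sigma(h)$.

By (5), the remainders contribute $O(\eta^{q+1})$. By (4) with $S=T$, the term $\alpha=0$ contributes $O(L^{-N})$.

For $\alpha\neq0$, choose a pattern $S$ containing its support, and put $w=k_L*(\pi_T/\pi_S)$. Assumption B3, Fact 1 and Step 2 give
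$$\|\pi_T-w\pi_S\|_2+\|\pi'_T-w\pi'_S\|_2\le CL^{-\gamma}.$$
Also $\|t^\alpha\|_2+\|t'^\alpha\|_2\le C\eta$ by (5). The Cauchy–Schwarz inequality gives
$$\mathbb E\,c_\alpha(t^\alpha\pi_T-t'^\alpha\pi'_T)=\mathbb E\,c_\alpha w\,(t^\alpha\pi_S-t'^\alpha\pi'_S)+O(\eta L^{-\gamma}).$$
The first term on the right is $O(L^{-N})$ by (4), since $|c_\alpha w|\le CL^{1/2}$ on $\Sigma(h)$. The total is $O(L^{-\beta(q+1)}+L^{-\beta-\gamma})=O(L^{-\kappa})$. ∎

## Appendix D. Proof of Proposition 2

Call a function an *$s$-sum* if it has the form $\sum_{|S|=s}G_S(x_S)$. It is *bounded by $\epsilon$* on a strip if each $G_S$ is holomorphic and bounded by $\epsilon$ there. The *$s$-jet* of a function at a point is the list of its derivatives of order at most $s$.

### D.1 Matching jets along an analytic manifold

**Lemma 3.** *Let $H<s\le D$, and let $A\in\mathbb R^{D\times H}$ have all its $H\times H$ minors nonzero. Put $V=\ker A^\top$, and let $V_S$ consist of the vectors in $V$ supported in $S$. For $j\le s$, the powers $(\xi\cdot y)^j$, with $\xi\in V_S$ and $|S|=s$, span all forms of degree $j$ in $y$ that are invariant under translation by $\operatorname{im}A$.*

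**Proof.** The invariant forms are the elements of $\operatorname{Sym}^jV$. By duality, it suffices to show that a form $Q$ of degree $j$ on $V$ that vanishes on every $V_S$ is zero.

We use induction on $D$. The case $D=s$ is immediate. For $D>s$, deleting row $d$ of $A$ and using the induction hypothesis shows that $Q$ vanishes on $V\cap\{\xi_d=0\}$. Deleting any two rows leaves rank $H$, because $D-2\ge H$. So the $D$ linear forms $\xi_d$ are nonzero and pairwise nonproportional on $V$. Their product divides $Q$, and $D>j$ forces $Q=0$. ∎

Call $g$ *regular at scale $h$* with constant $K'\ge1$ if:

- $g:\Sigma(h)\to\mathbb C^D$ is holomorphic, real on $\mathbb R^H$, and satisfies $\|\nabla g\|\le K'$;
- its restriction to $\mathbb R^H$ satisfies B2 with constant $K'$.

**Lemma 4.** *Let $H<s<D$. There are $b\in(0,1)$ and $C$, depending only on $K'$ and the dimensions, such that the following holds whenever $g$ is regular at scale $h$.*

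*(a) For $|B|=H$, the inverse of $g_B:\mathbb R^H\to\mathbb R^H$ extends to a holomorphic map $\zeta_B:\Sigma(bh)\to\Sigma(h)$ with $\|\nabla\zeta_B\|\le2K'$.*

*(b) Let $F$ be holomorphic near $g(\Sigma(h))$, with $h^{|\alpha|}|\partial^\alpha F(g(z))|\le\epsilon$ for $|\alpha|\le s$ and $z\in\Sigma(h)$. Then there is an $s$-sum $G$, bounded by $C\epsilon$ on $\Sigma(bh)$, such that the $s$-jet of $F-G$ vanishes on $g(\mathbb R^H)$.*

**Proof.** By rescaling, assume $h=\epsilon=1$. We shrink strips finitely many times, by factors depending only on $K'$ and the dimensions.

(a) By B2, $g_B$ is injective with closed image, and $\|(\nabla g_B)^{-1}\|\le K'$ at real points. Its image is also open, so it is a diffeomorphism of $\mathbb R^H$. Cauchy's estimates bound $\nabla^2g$ on $\Sigma(1/2)$. The inverse function theorem then extends the inverse to a complex ball of fixed radius around each real point, with derivative at most $2K'$. These extensions agree on real points, hence on overlaps. This proves (a).

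(b) Define
$$r_B(x)=x-g(\zeta_B(x_B)).\tag{6}$$
Its coordinate $d$ depends only on $x_{B\cup\{d\}}$, and $|\operatorname{Im}r_B(x)|\le C|\operatorname{Im}x|$. It vanishes at $g(z)$ for $z$ in a small strip. With $A=\nabla g(z)$, the differential of its coordinate $d$ at $g(z)$ is
$$\ell_{B,d}(y)=y_d-A_dA_B^{-1}y_B.$$
For real $A$ and $S\supset B$, the forms $\ell_{B,d}$, $d\in S\setminus B$, are a basis of $V_S$.

We remove the Taylor terms of orders $j=0,\dots,s$ in turn. Suppose that the current remainder has vanishing derivatives of order below $j$ at $g(z)$, and bounded derivatives up to order $s$ there, for all $z$ in a strip. Let $p_z$ be its Taylor term of degree $j$ at $g(z)$. Differentiating the vanishing derivatives of order $j-1$ with respect to $z$ shows that $p_z$ is invariant under translation by $\operatorname{im}\nabla g(z)$. Fix a set $B_0$ of size $H$. An invariant form is determined by its restriction to $\{y_{B_0}=0\}$.

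Consider all pairs $(B,\alpha)$ with $|B|=H$, $|\alpha|=j$, $\operatorname{supp}\alpha\cap B=\emptyset$ and $|B\cup\operatorname{supp}\alpha|\le s$. Let $\mathsf T(A)$ be the matrix of the linear map
$$(a_{B,\alpha})\longmapsto\sum_{B,\alpha}a_{B,\alpha}\,\ell_B^\alpha\Big|_{y_{B_0}=0}.$$
Its entries are rational in $A$, with poles only where a minor vanishes. By Lemma 3, it is onto for every $A$ in the compact set of real matrices with $\|A\|\le K'$ and all $\|A_B^{-1}\|\le K'$. Hence $\mathsf T^\top(\mathsf T\mathsf T^\top)^{-1}$ is a bounded holomorphic right inverse on a complex neighbourhood of that set.

Since $\|\nabla g(z)-\nabla g(\operatorname{Re}z)\|\le C|\operatorname{Im}z|$, the matrix $\nabla g(z)$ lies in this neighbourhood on a smaller strip. We obtain bounded holomorphic coefficients with $p_z=\sum a_{B,\alpha}(z)\ell_B^\alpha$.

Now subtract
$$\sum_{B,\alpha}a_{B,\alpha}(\zeta_B(x_B))\,\big(\tanh r_B(x)\big)^\alpha.$$
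This is a bounded $s$-sum on a smaller strip. At $g(z)$, its terms of degree below $j$ vanish and its term of degree $j$ is $p_z$. Cauchy's estimates bound its derivatives on a further strip, so the induction continues. ∎

### D.2 Passing to a Hölder manifold

Put $a=\min\{1,\beta-1\}/2$, $h(L)=a\log L/L$ and $g_L=k_L*f$. The function $h$ is decreasing for $L\ge e$.

We first check that $g_L$ is regular at scale $h(L)$ for large $L$, with a constant $K'$ independent of $L$. By Facts 1 and 2, for $e\le L'\le L$,
$$\|\nabla g_{L'}-\nabla g_{L'/2}\|\le CL'^{\,1-\beta+a}\quad\text{on }\Sigma(h(L))\subset\Sigma(h(L')).$$
Sum over $L'=L,L/2,\dots$ down to a bounded frequency, where Fact 2 applies directly. Since $1-\beta+a<0$, this bounds $\nabla g_L$ on $\Sigma(h(L))$. On real points, $\|\nabla g_L-\nabla f\|\le CL^{1-\beta}\le1/(2K)$ for large $L$. So B2 holds for $g_L$ with constant $2K$.

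Let $b$ be the constant of Lemma 4 for this $K'$.

**Lemma 5.** *Let $\varphi=\psi*\Phi$ with $|\psi|\le1$. For large $L$, there is an $s$-sum $G$, bounded by $C$ on $\Sigma(bh(L))$, such that*
$$|\varphi(x)-G(x)|\le C\min\{\operatorname{dist}(x,g_L(\mathbb R^H)),1\}^{s+1}\qquad(x\in\mathbb R^D).$$

**Proof.** Choose a constant $\lambda>1$ with $K'(1+\log\lambda)/\lambda<b/2$. Write $L=L_I$, where $L_i=\lambda^iL_0$ and $L_0\in[L_*,\lambda L_*)$ for a large constant $L_*$. Put $h_i=h(L_i)$ and $g_i=g_{L_i}$. Then $K'h_{i+1}<bh_i/2$.

We construct $s$-sums $G^{(i)}$, holomorphic on $\Sigma(bh_i)$, and numbers $\Lambda_i$ such that $F_i=\varphi-G^{(i)}$ has two properties:

- its $s$-jet vanishes on $g_i(\mathbb R^H)$;
- its derivatives of order $s+1$ are at most $\Lambda_i$ on $\Sigma(bh_i/2)$.

For $i=0$, apply Fact 3 and Lemma 4. Since $h_0$ is of constant order, both $G^{(0)}$ and $\Lambda_0$ are bounded by constants.

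For the next step, let $z\in\Sigma(h_{i+1})$. Both $g_i(z)$ and $g_{i+1}(z)$ lie in the convex set $\Sigma(bh_i/2)$. By Facts 1 and 2, their distance is at most $e_i=CL_i^{a-\beta}$, and
$$e_i/h_{i+1}\le CL_i^{1+a-\beta}\le C.$$
The $s$-jet of $F_i$ vanishes at $g_i(z)$, by analytic continuation from real $z$. Taylor's theorem therefore gives, for $|\alpha|\le s$,
$$h_{i+1}^{|\alpha|}\,|\partial^\alpha F_i(g_{i+1}(z))|\le C\Lambda_i\,h_{i+1}^{|\alpha|}e_i^{s+1-|\alpha|}\le C\Lambda_i\,e_ih_{i+1}^s.$$
Lemma 4 supplies an $s$-sum that matches the $s$-jet of $F_i$ on $g_{i+1}(\mathbb R^H)$, and is bounded by $C\Lambda_ie_ih_{i+1}^s$ on $\Sigma(bh_{i+1})$. Add it to $G^{(i)}$ to obtain $G^{(i+1)}$. By Cauchy's estimates, we may take
$$\Lambda_{i+1}=\Lambda_i\big(1+CL_i^{1+a-\beta}\big).$$
The exponent is negative and $L_i$ grows geometrically. Hence $\sup_i\Lambda_i\le C$, and the bounds on the corrections are summable.

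Take $G=G^{(I)}$. Taylor's theorem at a nearest point of $g_L(\mathbb R^H)$, together with the boundedness of $\varphi-G$, proves the claim. ∎

### D.3 Completing the proof

Take $N\ge2\beta(s+1)$. Fix $B$, and let $r_B$ be the map (6) for $g_L$. It is $C$-Lipschitz on $\mathbb R^D$ and vanishes on $g_L(\mathbb R^H)$. Since $\|f-g_L\|_\infty\le C\eta$, we have $|r_B|\le C\eta$ on $f(\mathbb R^H)$.

Each function $\tanh(r_{B,d})^{2(s+1)}$ depends on at most $H+1\le s$ coordinates. It is bounded and holomorphic on $\Sigma(bh(L))$. Lemma 2 therefore gives
$$\int\min\{|r_B|,1\}^{2(s+1)}\,d(\mu+\mu')\le C\eta^{2(s+1)}.$$
We also have $\operatorname{dist}(x,g_L(\mathbb R^H))\le|r_B(x)|$. For $\varphi$ and $G$ as in Lemma 5, the Cauchy–Schwarz inequality yields
$$\int|\varphi-G|\,d(\mu+\mu')\le C\eta^{s+1}.$$
Applying Lemma 2 to each component of $G$ gives $|\int G\,d(\mu-\mu')|\le CL^{-N}$. Thus $|\int\varphi\,d(\mu-\mu')|\le CL^{-\beta(s+1)}$. Take the supremum over $\psi$. ∎

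## Appendix E. Proof of Theorems 2 and 3

The lower bounds follow from Theorem 1. For Theorem 3, use a constant $U$ and $Z\sim N(0,I_H)$.

**Estimating the observed law.** In both settings, the observed subdensity of each pattern is a Gaussian convolution in dimension at most $p=2D$. Its first moment and the $L^1$ norm of its gradient are bounded by $C$.

Use a histogram with cells of side $\tau$, supported on a centred cube of side about $1/\tau$. The bias and the omitted tail are $O(\tau)$ in $L^1$. The expected stochastic error is $O(\tau^{-p}n^{-1/2})$. Taking $\tau=n^{-1/(2p+2)}$ gives expected error $O(n^{-c})$.

**Fitting a model.** For Theorem 2, the candidates are all models satisfying P2, B1 and B3. For Theorem 3, they are all MCAR models on $\mathcal S$ with $X\sim\mu'*\Phi$, where $\mu'$ is any probability measure on $\mathbb R^D$.

Enumerate a countable set of candidates whose observed laws are dense in $L^1$ among those of all candidates. Let $\hat P$ be the first one whose distance to the histogram is within $1/n$ of the infimum. The truth is a candidate, so $\mathbb E\,\mathrm{TV}(\hat P^o,P^o)\le Cn^{-c}$. By Markov's inequality, $\mathrm{TV}(\hat P^o,P^o)\le\delta:=n^{-c/2}$ outside an event of probability $O(n^{-c/2})$.

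**Bounding the loss.** For Theorem 2, Proposition 1 now gives $\mathrm{TV}(\hat P,P)\le C(\log n)^{-\kappa/2}$.

For Theorem 3, let $\mu$ be the law of $f(Z)$. Comparing the masses of the patterns gives $|\hat\pi_S-\pi_S|\le\delta$. Since $\pi_S\ge1/K$, we obtain $\|(\hat\mu_S-\mu_S)*\Phi\|_1\le C\delta$ for every $S\in\mathcal S$. Marginalizing gives the same bound for every set of size $s$. Proposition 2 then gives $\mathrm{TV}(\hat P,P)\le C(\log n)^{-\beta(s+1)/2}$.

Finally, let $\hat Q$ be the imputation kernel of $\hat P$. Then
$$\mathcal L(\hat Q,P)\le\mathrm{TV}(P^o,\hat P^o)+\mathrm{TV}(\hat P,P)\le2\,\mathrm{TV}(\hat P,P).$$
The loss is at most one on the exceptional event. Taking expectations proves both theorems. ∎

If the data are MCAR and $[D]\in\mathcal S$, the subdensity of the complete pattern is a constant multiple of the density of $(U,X)$. Fitting MCAR models then gives $\mathrm{TV}(\hat P,P)\le C\,\mathrm{TV}(\hat P^o,P^o)$, and hence the polynomial rate stated in Section 4.2.
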